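\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}

\title{On uniform estimates for families of bounded submartingales and majorizing measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X^t=Y^t+M^t$ be the Doob decompositions of submartingales with values in $[0,1]$ whose paths are $1$-Lipschitz in a parameter $t$ from a compact metric space $(T,\rho)$, $\rho\le1$. We prove that $\sup_tY^t_\infty$ is finite a.s. for every such family if and only if Talagrand's functional $\gamma_2(T,\sqrt\rho)$ is finite. For every increasing convex $f$ we find the largest value of $Ef(\sup_tY^t_\infty)$, up to a universal factor in the argument of $f$. We also characterize the spaces on which these decompositions always converge uniformly, and obtain estimates of the right order for unbounded Lipschitz families. No Markov property is assumed.
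\end{abstract}

{\bf 1. Introduction.} Consider submartingales $X^t=(X^t_n)_{n\ge0}$, $t\in T$, on one filtered probability space, with Doob decompositions
\[
X^t_n=Y^t_n+M^t_n,\qquad Y^t_n=\sum_{k=1}^nE(X^t_k-X^t_{k-1}\,|\,{\cal F}_{k-1}).
\]
We call $Y^t$ the compensator of $X^t$. If $0\le X^t\le1$, the compensator has an exponential tail. Galtchouk and Sonin \cite{GS} showed that the supremum of $E\exp(\lambda Y^t_\infty)$ over such submartingales is $1/(1-\lambda)$ for $0<\lambda<1$ and is infinite for $\lambda\ge1$. The upper bound also follows from Meyer's energy inequalities \cite{Me}.

There is no such bound for $Y^*_n=\sup_tY^t_n$. Toss a fair coin $N$ times. For a word $t\in\{0,1\}^N$ put $X^t_n=0$ if the first $n$ tosses agree with $t$, and $X^t_n=1$ otherwise. Each $X^t$ is the two-valued example of \cite{GS}, and
\begin{equation}
Y^t_N=\frac12\sum_{k<N}(1-X^t_k),\qquad EY^t_N\le1,\qquad Y^*_N=N/2. \label{ex}
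\end{equation}

We ask how close to each other the submartingales must be in order to exclude this. Let $(T,\rho)$ be a compact metric space of diameter $D$. Denote by ${\rm Lip}(T)$ the class of all families of submartingales, on arbitrary filtered spaces, such that
\begin{equation}
|X^s_n-X^t_n|\le\rho(s,t)\quad\mbox{for all }s,t,n. \label{lip}
\end{equation}
Convex functions of a martingale, subharmonic functions of a Markov process and negatives of Snell envelopes all satisfy (\ref{lip}), with $\rho$ the uniform distance between the functions or the payoffs. By (\ref{lip}), $Y^t_n$ has a version which is $2n$-Lipschitz in $t$, and we always use it. Let $G(T)$ consist of the families in ${\rm Lip}(T)$ with values in $[0,1]$, and put
\[
c_n(f)=\sup_{X\in G(T)}Ef(Y^*_n),\qquad c(f)=\lim_nc_n(f).
\]
For this class there is no loss in assuming $D\le1$.

Call a sequence of nonempty sets $T_j\subset T$ {\it admissible} if $|T_0|=1$ and $|T_j|\le2^{2^j}$. For nonempty $A\subset T$ let
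\[
\gamma(A)=\inf_{(T_j)}\ \sup_{t\in A}\ \sum_{j\ge0}2^{j/2}\sqrt{\rho(t,T_j)},
\]
\[
\gamma=\gamma(T),\qquad \gamma_0=\lim_{\delta\to0}\ \sup\{\gamma(A):{\rm diam}\,A\le\delta\}.
\]
Thus $\gamma$ is the majorizing measure functional $\gamma_2(T,\sqrt\rho)$, see \cite{T14}. If $\rho(s,t)=E(g_s-g_t)^2$ for a centered Gaussian process $g$, then $\gamma$ has the order of $E\sup_tg_t$ \cite{T87}, but our metrics need not have this form. Throughout, $K$ denotes a universal constant which may change from line to line.

Our main result is the following.\medskip

{\bf Theorem 1.} {\it Let $T$ be compact and $D\le1$.}

{\it (a) Suppose $\gamma<\infty$, and let $\zeta=1+\gamma^2+{\cal E}$, where ${\cal E}$ is a standard exponential variable. For every increasing convex $f$ on $[0,\infty)$,}
\[
Ef(\zeta/K)\le c(f)\le Ef(K\zeta).
\]
{\it For $f(x)=e^{\lambda x}$, $\lambda>0$, the value $c(f)$ is finite if and only if $\lambda<1$.}

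{\it (b) If $\gamma=\infty$, there is a family in $G(T)$ with $Y^*_\infty=\infty$ a.s.}

{\it (c) If $\gamma_0=0$, then for every family in $G(T)$ the functions $Y_n$ and $M_n$ a.s. converge uniformly on $T$, and so have continuous limits. If $\gamma_0>0$, there is a family in $G(T)$ for which a.s. $Y_\infty$ is not a continuous real function on $T$.}\medskip

{\bf Corollary.} {\it Let $D\le1$, and suppose that the logarithm of the least number of $\delta$-balls covering $T$ has exact order $\delta^{-q}$ as $\delta\to0$, where $q>0$. For $f(x)=x$ the sequence $c_n(f)$ is bounded if $q<1$, is $O(\ln^2n)$ if $q=1$, and has exact order $n^{1-1/q}$ if $q>1$.}\medskip

Problem 3 of \cite{GS} asks what happens without boundedness. For Lipschitz families it turns out that all the compensators grow together. Let $C(m)$ be the supremum of $EY^*_\infty$ over the families in ${\rm Lip}(T)$ such that $EY^s_\infty\le m$ for at least one $s$.\medskip

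{\bf Theorem 2.} {\it Let $T$ be compact and $\gamma<\infty$.}

{\it (a) Let $X\in{\rm Lip}(T)$, $0<\varepsilon\le1$ and $w\ge1$. With probability at least $1-e^{-w}$,}
\begin{equation}
\sup_tY^t_n\le(1+\varepsilon)\inf_tY^t_n+Kw\gamma^2/\varepsilon\quad\mbox{\it for all }n. \label{har}
\end{equation}

{\it (b) For $m\ge D$,}
\begin{equation}
(\sqrt m+\gamma/K)^2\le C(m)\le(\sqrt m+K\gamma)^2. \label{shift}
\end{equation}
{\it The upper estimate holds for all $m\ge0$.}\medskip

The last theorem treats two classical sources of submartingales. In its parts (b) and (c) time is continuous and $Y$ is the Doob--Meyer compensator.\medskip

{\bf Theorem 3.} {\it (a) Let $(Z_n)$ be a real martingale with $Z_0=0$, and let $Y^\varphi$ be the compensator of $\varphi(Z)$. With the supremum taken over all convex $1$-Lipschitz functions,}
\[
E\sup_\varphi Y^\varphi_\infty\le KE\sup_n|Z_n|.
\]

{\it (b) Let $W$ be Brownian motion in ${\mathbb R}^d$, $d\ge2$, started at $0$ and stopped on the unit sphere. The supremum of the total compensators of $\varphi(W)$, over smooth convex $1$-Lipschitz functions $\varphi$ on the ball, is infinite a.s.}

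{\it (c) Let $d=2$ and $D\le1$. Consider the families $X^t=v_t(W)$, where the $v_t$ are continuous subharmonic functions on the closed disc, $0\le v_t\le1$ and $|v_s-v_t|\le\rho(s,t)$. The supremum of $E\max_{t\in F}Y^t_\infty$ over these families and over finite $F\subset T$ lies between $(1+\gamma^2)/K$ and $K(1+\gamma^2)$.}\medskip

{\bf Remark 1.} The lower estimates in Theorems 1 and 2 describe the worst family on a given space. A particular family may behave much better. We do not find the best constants.\medskip

{\bf Remark 2.} The closest earlier results concern local times of Markov processes, for which $-X^t$ is a potential evaluated along the path. For L\'evy processes the exact entropy condition for continuity is due to Barlow and Hawkes \cite{BH} and Barlow \cite{Ba}. Marcus and Rosen \cite{MR} settled the strongly symmetric case through Gaussian processes, and Eisenbaum and Kaspi \cite{EK} gave a sufficient majorizing measure condition without symmetry. Ding, Lee and Peres \cite{DLP} proved that cover and blanket times of reversible chains have the order of the square of $\gamma_2$ for the square root of the commute distance. Bass and Khoshnevisan \cite{BK} gave sufficient entropy conditions for families of Brownian additive functionals, in the uniform distance between potentials. Theorem 3(c) identifies the exact worst-case bound in that distance in the plane.

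These works rely on the Markov property. Our theorems show that (\ref{lip}) alone gives the upper bound, and that this bound has the right order on every compact metric space. Stability of the decomposition along a convergent sequence of semimartingales was studied in \cite{BP}. Theorem 3(a) is a discrete-time, predictable form of the Barlow--Yor inequality for local times \cite{BY}; see also \cite{Bass}.\medskip

The proof has three parts.\medskip

{\bf A.} Two close submartingales have compensators which obey a linear inequality at all times, outside an exponentially small event. Its slope is a free parameter. Choosing a slope for each link in Talagrand's generic chaining gives (\ref{har}) and all the upper estimates.\medskip

{\bf B.} A random walk on a well separated tree inside $T$ gives submartingales indexed by the leaves, and these extend to all of $T$. A branching into $N$ points at distance $\delta$ adds about $\sqrt{\delta\ln N}$ to the square root of the largest compensator. Trees and local times were combined to bound cover times from below in \cite{DLP}.\medskip

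{\bf C.} The best tree is described by a recursive equation. Talagrand's partitioning argument \cite{T96} shows that its solution controls $\gamma$.\medskip

Part A occupies Sections 2 and 3, and part B Section 4. Section 5 contains part C and the proofs of Theorems 1 and 2. Theorem 3 is proved in Section 6, and Section 7 lists open problems.\medskip

{\bf 2. Two lemmas on close submartingales.}\medskip

{\bf Lemma 1.} {\it Let $X,X'$ be submartingales with compensators $Y,Y'$, and let $|X_n-X'_n|\le\delta$ for all $n$, where $\delta>0$. For any $\theta,u>0$, with probability at least $1-(1+\theta)e^{-u}$,}
\[
Y'_n\le(1+\theta)\Bigl(Y_n+\frac{2\delta u}{\theta}\Bigr)\quad\mbox{\it for all }n.
\]

Proof. Put $\alpha=2\delta/\theta$, $\alpha'=\alpha+2\delta=(1+\theta)\alpha$, and
\[
U_n=\alpha+\delta+X_n-X'_n\in[\alpha,\alpha'],\qquad H_n=Y'_n/\alpha'-Y_n/\alpha.
\]
The increments $\Delta Y=Y_{n+1}-Y_n$ and $\Delta Y'$ are nonnegative and ${\cal F}_n$-measurable. Hence
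\[
E(U_{n+1}|{\cal F}_n)=U_n\Bigl(1+\frac{\Delta Y}{U_n}-\frac{\Delta Y'}{U_n}\Bigr)\le U_n(1-\Delta H)\le U_ne^{-\Delta H}.
\]
So $U_ne^{H_n}$ is a positive supermartingale with initial value at most $\alpha'$. The maximal inequality gives $P(\sup_nH_n>u)\le(\alpha'/\alpha)e^{-u}$, which is the assertion.\medskip

If $0\le X'\le1$, the same calculation with $X=0$ and $U=1/\lambda-X'$ gives the bound from \cite{GS},
\begin{equation}
Ee^{\lambda Y'_\infty}\le1/(1-\lambda),\qquad0<\lambda<1. \label{one}
\end{equation}
For two local times of a Markov chain, an estimate related to Lemma 1 appears in \cite{KKLV}.\medskip

{\bf Remark 3.} Lemma 1 and (\ref{one}) also hold for right-continuous submartingales in continuous time. The process $V=e^H$ is predictable, has finite variation, and satisfies $dV\le V\,dH$, because $1-e^{-x}\le x$. Therefore the drift of $d(UV)=U_-\,dV+V\,dU$ is at most $V(U_-\,dH+dY-dY')\le0$. Thus $UV$ is a positive local supermartingale, and so a supermartingale.\medskip

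The second lemma says that McShane's extension formula preserves submartingales.\medskip

{\bf Lemma 2.} {\it Let $F\subset T$ be finite and let the submartingales $X^y$, $y\in F$, satisfy (\ref{lip}). They extend to a family in ${\rm Lip}(T)$. If they take values in $[0,a]$, the extension can be chosen with values in $[0,a]$.}\medskip

Proof. Put $X^t_n=\max_{y\in F}(X^y_n-\rho(t,y))$. This function of $t$ is $1$-Lipschitz and has the given values on $F$. A maximum of finitely many submartingales is a submartingale. For the last assertion take $\max(0,X^t_n)$.\medskip

{\bf 3. Chaining of the linear inequalities.}\medskip

Let $A\subset T$ and $\gamma(A)<\Gamma<\infty$. Fix an admissible sequence with
\[
\sum_j2^{j/2}\sqrt{\rho(t,T_j)}\le\Gamma,\qquad t\in A,
\]
and let $\pi_j(t)$ be a point of $T_j$ nearest to $t$.\medskip

{\bf Proposition 1.} {\it Let $X\in{\rm Lip}(T)$, $0<\varepsilon\le1$, $w\ge1$ and $k\ge0$. With probability at least $1-\exp(-w2^k)$, for all $t\in A$ and all $n$,}
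\begin{equation}
Y^t_n\le(1+\varepsilon)Y^{\pi_k(t)}_n+256\,w\Gamma^2/\varepsilon, \label{ch}
\end{equation}
{\it and the same holds with $t$ and $\pi_k(t)$ interchanged.}\medskip

Proof. For $j\ge k$ consider the pairs of distinct points $(s,s')\in T_j\times T_{j+1}$ for which $a=\sqrt{2^j\rho(s,s')}\le2\Gamma$. Apply Lemma 1 to each pair, in both orders, with
\[
\theta=\frac{\varepsilon a}{4\Gamma}\le\frac12,\qquad u=8w2^j,\qquad\mbox{so that}\quad\frac{2\rho(s,s')u}{\theta}=\frac{64w\Gamma a}{\varepsilon}.
\]
The probability that one of these inequalities fails is at most
\[
\sum_{j\ge k}4\cdot8^{2^j}e^{-8w2^j}\le\sum_{j\ge k}e^{-4w2^j}\le e^{-w2^k}.
\]

Suppose that they all hold, and let $t\in A$. The numbers $a_j,\theta_j$ of the links $(\pi_j(t),\pi_{j+1}(t))$ satisfy $\sum a_j\le2\Gamma$ by the triangle inequality. Hence $\prod(1+\theta_j)\le e^{\varepsilon/2}\le1+\varepsilon$. Composing the inequalities along the chain, and omitting links with equal ends, we get for every $J\ge k$
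\[
Y_n^{\pi_J(t)}\le(1+\varepsilon)\bigl(Y_n^{\pi_k(t)}+128\,w\Gamma^2/\varepsilon\bigr).
\]
Since $\pi_J(t)\to t$ and $Y_n$ is continuous on $T$, this gives (\ref{ch}). Running through the chain in the opposite direction gives the other inequality.\medskip

{\bf Proposition 2.} {\it For $X\in G(T)$ and $u\ge1$,}
\[
P\Bigl(\sup_{t\in A}Y^t_\infty>16u+1024\,\Gamma^2\Bigr)\le e^{-u}.
\]

Proof. Choose $k$ with $2^k\le u<2^{k+1}$ and take $\varepsilon=1$, $w=4$ in Proposition 1. The exceptional event has probability at most $e^{-2u}$. By (\ref{one}) with $\lambda=1/2$,
\[
P\Bigl(\max_{s\in T_k}Y^s_\infty>8u\Bigr)\le2^{u+1}e^{-4u}\le e^{-2u}.
\]
It remains to note that $2e^{-2u}\le e^{-u}$.\medskip

If $A$ is finite, we may take $T_j=A$ for large $j$, and no passage to the limit is needed. By Remark 3, both propositions then hold in continuous time as well.\medskip

{\bf 4. From a recursive equation to submartingales through a walk on a tree.}\medskip

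Fix $\delta>0$ and a nonempty set $A\subset T$ of diameter at most $\delta$. Put $\delta_j=9^{-j}\delta$. For $j\ge1$ and $t\in A$ we define a finite {\it $j$-tree at $t$} and its {\it size} recursively. A single vertex, of level $j$ and with label $t$, is such a tree and has size $0$. We may also join this vertex to the roots of $(j+2)$-trees at points $t_1,\dots,t_N\in A$, where $N\ge1$ and
\begin{equation}
\rho(t,t_i)\le2\delta_{j-1},\qquad\rho(t_i,t_l)\ge\delta_j\quad(i\ne l). \label{sep}
\end{equation}
The size of the resulting tree is $\sqrt{\delta_j\ln N}$ plus the least size of the $N$ subtrees. The supremum $b_j(t)$ of the sizes satisfies the recursive equation
\begin{equation}
b_j(t)=\sup\Bigl[\sqrt{\delta_j\ln N}+\min_{i\le N}b_{j+2}(t_i)\Bigr], \label{rec}
\end{equation}
where the supremum is over all choices (\ref{sep}).

Fix a $1$-tree or a $2$-tree with root $o$ and size $\beta$. Give the length $r=\delta_j/4$ to each edge from a vertex of level $j$ to a child. Let $g(x,y)$ be the length of the common part of the paths from $o$ to $x$ and from $o$ to $y$. A path descending from level $j$ has length less than $\delta_j/3$. In particular $0\le g\le\delta/2$.

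Suppose the paths to two leaves $y,y'$ separate at a vertex of level $j$. The labels below a child of this vertex stay within $2\delta_{j+1}+2\delta_{j+3}+\dots<\delta_j/4$ of the label of that child. Hence the labels of $y,y'$ are at least $\delta_j/2$ apart. We can therefore identify leaves with their labels, and for every vertex $x$
\begin{equation}
|g(x,y)-g(x,y')|\le\delta_j/3<\rho(y,y'). \label{glip}
\end{equation}

Let $\xi$ be the continuous-time walk on the tree which starts at $o$ and jumps across each adjacent edge of length $r$ at rate $1/r$. Let $L^v(s)$ be the time it has spent at $v$ up to time $s$. Given $m>0$, stop it at the moment $\sigma$ when $L^o$ reaches $m$, and write $L^v=L^v(\sigma)$.

The generator of $\xi$ maps $g(\cdot,y)$ to $1_{\{o\}}-1_{\{y\}}$. So for each leaf $y$
\begin{equation}
X^y(s)=L^o(s\wedge\sigma)-g(\xi_{s\wedge\sigma},y) \label{fam}
\end{equation}
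is a submartingale with values in $[-\delta,m]$ and compensator $L^y(s\wedge\sigma)$. By (\ref{glip}) these submartingales satisfy (\ref{lip}).

The law of $(L^v)$ has a well-known description of Ray--Knight type, used for example in \cite{Di}. Attach to each directed edge $(v,v')$ of length $r$ an independent Poisson process of rate $1/r$, and let the walk jump from $v$ to $v'$ when $L^v(\cdot)$ reaches a point of this process. At time $\sigma$ each edge has been crossed equally often in the two directions. Thus, for a child $v'$ of $v$, the variable $L^{v'}$ is the $\nu$-th point of the process of $(v',v)$, where $\nu$ counts the points of the process of $(v,v')$ in $[0,L^v]$. It is $0$ if $\nu=0$.

Let $S_a$ denote a sum of independent standard exponential variables whose number is Poisson with mean $a$. Then $ES_a=a$ and ${\rm Var}\,S_a=2a$. Given the occupation times of all generations up to that of $v$, those of the children of $v$ are independent copies of $rS_a$ with $a=L^v/r$. In particular
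\begin{equation}
EL^y=m,\qquad{\rm Var}\,L^y=2m\,g(y,y)\le m\delta. \label{var}
\end{equation}

To return to discrete time, sample (\ref{fam}) at the times $nh$. The new compensator $Y^y$ is the sum of the conditional means of the increments of $L^y$, and these increments are at most $h$. By orthogonality of martingale differences,
\begin{equation}
EY^y_\infty=m,\qquad E(Y^y_\infty-L^y)^2\le hm. \label{disc}
\end{equation}

{\bf Lemma 3.} {\it There are universal constants $p,\kappa>0$ such that for $a\ge1$:}

{\it a) $P(\sqrt{S_a}\ge\sqrt a+\sqrt k)\ge p^k$ for all integers $k\ge1$;}

{\it b) the maximum $S$ of $N$ independent copies of $S_a$ satisfies}
\[
P\bigl(\sqrt S<\sqrt a+\kappa\sqrt{\ln N}-3x\bigr)\le2/x^2,\qquad x\ge1.
\]

Proof. a) The probability $P(S_a\ge a+3\sqrt a)$ is positive and continuous in $a\ge1$, and has a positive limit by the central limit theorem. Let $p\in(0,e^{-5}]$ be a lower bound for it.

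If $k\le a$, write $S_a$ as a sum of $k$ independent copies of $S_{a/k}$. With probability at least $p^k$ we get $S_a\ge a+3\sqrt{ak}\ge(\sqrt a+\sqrt k)^2$. If $k>a$, then $(\sqrt a+\sqrt k)^2\le4k$ and $P(S_a\ge4k)\ge(1-e^{-1})e^{-4k}\ge p^k$.

b) Put $\kappa^2=1/(2\ln(1/p))$ and $k=\lfloor\kappa^2\ln N\rfloor$. Then $N\ge p^{-2k}$ and $\sqrt k\ge\kappa\sqrt{\ln N}-1$. If $k\ge x^2$, part a) gives
\[
P(\sqrt S<\sqrt a+\sqrt k)\le\exp(-p^{-k})\le1/k\le1/x^2.
\]
If $k<x^2$, then $\kappa\sqrt{\ln N}\le2x$. The event in b) then implies $a-S_a>x\sqrt a$ for the first copy, and Chebyshev's inequality applies.\medskip

{\bf Proposition 3.} {\it If $m\ge16\delta$, then with probability at least $5/6$ some leaf $y$ satisfies}
\[
\sqrt{L^y}\ge\sqrt m+\kappa\beta/2-3\sqrt\delta.
\]

Proof. Descend from the root, always choosing a child with the largest occupation time. Suppose that after $i$ steps we are at a vertex $v$ of level $j$ with $N\ge1$ children. The edges below it have length $r=\delta_j/4$, and $\sqrt r\le9^{-i}\sqrt\delta/6$. If $L^v\ge\delta$, we can use Lemma 3 with $a=L^v/r$ and $x=2^{i+2}$. It shows that the chosen child $v'$ satisfies
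\[
\sqrt{L^{v'}}\ge\sqrt{L^v}+\frac\kappa2\sqrt{\delta_j\ln N}-2(2/9)^i\sqrt\delta,
\]
except with conditional probability at most $2\cdot4^{-i-2}$.

The subtracted terms add up to less than $3\sqrt\delta$, and $\sqrt m\ge4\sqrt\delta$. So the condition $L^v\ge\delta$ persists as long as no step has failed. The failure probabilities add up to at most $1/6$. Finally, the sum of $\sqrt{\delta_j\ln N}$ along any path to a leaf is at least $\beta$.\medskip

{\bf 5. An estimate for the recursive equation (\ref{rec}). Proofs of Theorems 1 and 2.}\medskip

We keep the notation of Section 4 and put $B=\sup_{t\in A}\max(b_1(t),b_2(t))$. The next statement is a form of Talagrand's theorem on trees \cite{T87,T96}. We include the argument in the form needed here.\medskip

{\bf Proposition 4.} $\gamma(A)\le K(B+\sqrt\delta)$.\medskip

Proof. Assume $B<\infty$. Taking $N=1$ and $t_1=t$ in (\ref{rec}) shows that $b_j\le B$ for all $j$. We construct nested finite partitions of $A$ in which every cell of level $j$ lies within $\delta_j$ of a chosen center. The only cell of level $0$ is $A$, with any of its points as center.

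To divide a cell of level $j-1$, choose in it a point $t_1$ at which $b_{j+2}$ is within $\sqrt{\delta_j}$ of its supremum over the cell. The points of the cell within $\delta_j$ of $t_1$ form the first subcell. Repeat this with the remainder to get $t_2$ and the second subcell, and so on. The process stops by compactness of $T$.

If $t$ lies in the $i$-th subcell, write $i_j(t)=i$. The points $t_1,\dots,t_i$ satisfy (\ref{sep}) for this $t$, and $t$ was in the remainder when each of them was chosen. So (\ref{rec}) gives
\[
b_j(t)\ge\sqrt{\delta_j\ln i_j(t)}+b_{j+2}(t)-\sqrt{\delta_j}.
\]
Summing over $j\ge1$ we obtain
\begin{equation}
\sum_{j\ge1}\sqrt{\delta_j\ln i_j(t)}\le2B+\sqrt\delta. \label{sum}
\end{equation}

Give the cell of level $j$ containing $t$ the weight $\mu_j(t)=\prod_{1\le l\le j}(2i_l(t))^{-2}$. The total weight of the cells of all levels is at most $\sum_{j\ge0}(\pi^2/24)^j<2$. Let $T_k$ consist of the centers of the cells of weight at least $2^{1-2^k}$. This sequence is admissible. Put
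\[
h_j=\log_2(2/\mu_j(t))=1+2j+2\sum_{l\le j}\log_2i_l(t).
\]
If $h_j\le2^k<h_{j+1}$, then $\rho(t,T_k)\le\delta_j$. Hence
\[
\sum_k2^{k/2}\sqrt{\rho(t,T_k)}\le4\sum_{j\ge0}\sqrt{\delta_jh_{j+1}}\le K\sqrt\delta+K\sum_{l\ge1}\sqrt{\delta_l\ln i_l(t)}.
\]
In the last step we used subadditivity of the square root and summed the geometric series $\sum_{j\ge l-1}\sqrt{\delta_j}$. Now apply (\ref{sum}).\medskip

{\bf Proposition 5.} {\it Let ${\rm diam}\,A\le\delta$, $\delta>0$, and let $0\le\lambda\le\gamma(A)$ be finite. There is a family in ${\rm Lip}(T)$ on a finite time interval $[0,n]$, with values in $[0,17\delta]$, such that $X_0\equiv0$, $X_n\equiv17\delta$ and}
\[
P(Y^*_n\ge\lambda^2/K)\ge1/2.
\]

Proof. By Proposition 4 there is a tree with $\beta+\sqrt\delta\ge\lambda/K$. Take $m=16\delta$. By Proposition 3, $\max_yL^y\ge(\sqrt\delta+\kappa\beta/2)^2$ with probability at least $5/6$. By (\ref{disc}), if $h$ is small and the horizon is long, the largest compensator of the sampled family exceeds half of this value with probability at least $1/2$.

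Add $\delta$ to these submartingales and extend them by Lemma 2. Then insert a first step from $0$ and a last step to $17\delta$. Both steps are nondecreasing, so they keep the submartingale property and can only increase the compensators.\medskip

We call such a family a {\it block}. Blocks begin and end with constant functions of $t$. Independent blocks can therefore be run one after another, each starting at the height where the previous one ended, and (\ref{lip}) is preserved.\medskip

Proof of Theorem 1. (a) By Proposition 2 with $\Gamma^2=1+\gamma^2$, the variable $Y^*_\infty$ is stochastically dominated by $K\zeta$. This gives the upper estimate.

For the lower one, take the block with $A=T$, $\delta=1$, $\lambda=\gamma$ and divide it by $17$. This is a family in $G(T)$ with $EY^*_\infty\ge\gamma^2/K$. Take also an independent submartingale, not depending on $t$, which starts at $0$ and at each step moves to the absorbing value $1$ with probability $1/2$. Its total compensator has the law of $\frac12\lceil{\cal E}/\ln2\rceil\ge(1+{\cal E})/4$. Average the two families. Jensen's inequality, applied conditionally on the second one, gives $c(f)\ge Ef(\zeta/K)$.

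Now let $f(x)=e^{\lambda x}$. For $\lambda\ge1$, already the families not depending on $t$ give $c(f)=\infty$ by \cite[Theorem 1(a)]{GS}. For $\lambda<1$ choose $\lambda'<1$ and $\varepsilon\in(0,1)$ with $\lambda'-\varepsilon>(1+\varepsilon)\lambda$. For $u\ge1/\varepsilon$ use Proposition 1 with $2^k\le\varepsilon u<2^{k+1}$ and $w=2/\varepsilon$. Together with (\ref{one}) it gives, for all $X\in G(T)$,
\[
P\bigl(Y^*_\infty>(1+\varepsilon)u+512\,\Gamma^2/\varepsilon^2\bigr)\le e^{-u}+\frac{e^{-(\lambda'-\varepsilon)u}}{1-\lambda'}.
\]
Hence $c(f)<\infty$.

(b) For $i\ge1$ take a block with $A=T$, $\delta=1$ and multiply it by $2^{-i}/17$. Since $\lambda$ is arbitrary, we can arrange that its largest compensator exceeds $i$ with probability at least $1/2$. Run these blocks independently in succession. The resulting family belongs to $G(T)$, and $Y^*_\infty=\infty$ a.s. by the Borel--Cantelli lemma.

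(c) Let $X\in G(T)$ and $\gamma(A)<\Gamma<\infty$. Denote by $R_A$ the decreasing limit of $\sup_{t\in A}(Y^t_\infty-Y^t_n)$. Apply Proposition 1 with $\varepsilon=w=1$ to the family started at time $n$. With probability at least $1-\exp(-2^k)$,
\[
R_A\le2\max_{s\in T_k}(Y^s_\infty-Y^s_n)+256\,\Gamma^2.
\]
The maximum tends to $0$ a.s. as $n\to\infty$. Letting $n\to\infty$ and then $k\to\infty$, we get $R_A\le256\,\Gamma^2$ a.s.

If $\gamma_0=0$, then for any $\Gamma>0$ finitely many such sets $A$ cover $T$. Thus $R_T=0$, that is, $Y_n$ converges uniformly. The $1$-Lipschitz functions $X_n$ converge a.s. on a countable dense set, hence uniformly. Therefore $M_n$ converges uniformly too.

If $\gamma_0>0$, fix $0<\lambda<\gamma_0$. For each $i\ge1$ there is a set $A_i$ of diameter at most $2^{-i}/17$ with $\gamma(A_i)\ge\lambda$. Run the corresponding blocks independently in succession. This gives a family in $G(T)$. Almost surely, in infinitely many blocks some compensator increases by at least $\lambda^2/K$, so $Y_n$ does not converge uniformly. By Dini's theorem its limit is not a continuous real function.\medskip

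Proof of the Corollary. There is an admissible sequence with $\rho(t,T_j)\le C2^{-j/q}$ for all $t$, where $C$ depends on $T$. Choose $k$ with $2^k\le n<2^{k+1}$. Then
\[
Y^*_n\le\max_{s\in T_k}Y^s_n+2Cn2^{-k/q},\qquad\gamma(T_k)\le\sqrt C\sum_{j<k}2^{j(1-1/q)/2}.
\]
Proposition 2 for $A=T_k$ gives the three upper estimates. For large $n$ the space $T$ contains $2^n$ points at mutual distances at least $\delta$, with $\delta$ of order $n^{-1/q}$. Place on them the example (\ref{ex}), multiplied by $\delta$, and use Lemma 2. This gives $c_n(f)\ge n\delta/2$.\medskip

Proof of Theorem 2. We may assume $D>0$, so that $\gamma>0$. For (a), use both inequalities of Proposition 1 with $A=T$, $\Gamma=2\gamma$, $k=0$ and $\varepsilon/3$ in place of $\varepsilon$. The point $\pi_0(t)$ is the same for all $t$, and $(1+\varepsilon/3)^2\le1+\varepsilon$. This gives (\ref{har}).

(b) Integrating in $w$ we get $C(m)\le(1+\varepsilon)m+K\gamma^2/\varepsilon$. The choice $\varepsilon=\min(1,\gamma/\sqrt m)$ proves the upper estimate.

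For the lower estimate, first let $m\ge16D$ and take $A=T$, $\delta=D$. By (\ref{disc}) and Lemma 2, $C(m)\ge E\max_yL^y$ for every tree. By (\ref{var}) the negative part of $\max_y\sqrt{L^y}-\sqrt m$ has mean at most $\sqrt D$. Proposition 3 bounds its positive part from below. Using Jensen's inequality and taking the supremum over trees, we find
\[
\sqrt{C(m)}-\sqrt m\ge\kappa B/3-4\sqrt D.
\]

Next take the $1$-tree consisting of a root and two leaves $y,y'$ at distance $D$. Its edges have length $r=D/36$. By independence, Jensen's inequality and Lemma 3a) with $k=1$,
\[
E\max(L^y,L^{y'})\ge m+E(L^y-m)^+\ge m+p(2\sqrt{mr}+r)\ge(\sqrt m+p\sqrt r)^2.
\]
Thus also $\sqrt{C(m)}-\sqrt m\ge p\sqrt D/6$. A convex combination of the two bounds and Proposition 4 give $\sqrt{C(m)}-\sqrt m\ge\gamma/K$.

Finally, dividing a family by $16$ shows that $C(m)\ge C(16m)/16$. This extends the lower estimate to $m\ge D$.\medskip

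{\bf 6. Convex and subharmonic functions. Proof of Theorem 3.}\medskip

(a) We define all the compensators through regular conditional laws of $Z_{n+1}$. Assume that $Z^*=\sup_n|Z_n|$ is integrable, and let $Y^a$ be the compensator of $|Z-a|$. A convex $1$-Lipschitz function is the sum of an affine function and $\int(|x-a|-|a|)\,\nu(da)$, where $\nu$ is a positive measure of mass at most $1$. Hence $Y^\varphi_\infty\le\sup_aY^a_\infty$.

For $a\ge Z_n$ the increment $Y^a_{n+1}-Y^a_n=2E((Z_{n+1}-a)^+|{\cal F}_n)$ is nonincreasing in $a$. Similarly, it is nondecreasing for $a\le Z_n$. In particular, until $Z$ leaves $0$ the largest increment is that of $Y^0$.

For an integer $j$ let $\tau_j=\min\{n:|Z_n|>2^j\}$, and let $I^a_j$ be the sum of the above increments over $\tau_{j-1}\le n<\tau_j$. The supremum of $I^a_j$ may be restricted to $|a|\le2^j$. Uniform grids show that $\gamma^2\le K2^j$ for this interval. Apply the upper estimate (\ref{shift}), conditionally on $\{\tau_{j-1}<\infty\}$, to the family started at $\tau_{j-1}$ and stopped at $\tau_j$. We get
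\[
E\sup_aI^a_j\le2EI^0_j+K2^jP(Z^*>2^{j-1}).
\]
Summing over $j$ gives $E\sup_aY^a_\infty\le2EY^0_\infty+KEZ^*$, and $EY^0_\infty\le EZ^*$.\medskip

(b) We use the Monge--Amp\`ere equation, as in the classical estimates of Aleksandrov and Krylov. Let $\tau>0$ be the exit time of $W$. By It\^o's formula the total compensator of $\varphi(W)$ is $\frac12\int_0^\tau\Delta\varphi(W_s)\,ds$. For $d\ge2$ the range of $W$ is a.s. a compact set of Lebesgue measure zero. Fix such a path and a number $\Lambda>0$. Choose a smooth positive function $h$ on the closed ball of radius $2$ such that $\int h\le1$ and $h\ge\Lambda^d$ on the range.

By \cite{CNS} there is a smooth convex $\varphi$ on this ball which vanishes on its boundary and solves $\det D^2\varphi=h$. The image of $\nabla\varphi$ has volume at most $1$ and contains the ball of radius $\max|\varphi|/4$. So $\varphi$ is bounded by a constant $C_d$ depending only on $d$, and by convexity it is $C_d$-Lipschitz on the unit ball. On the range of $W$ we have $\Delta\varphi\ge d\,h^{1/d}\ge d\Lambda$. The compensator of $\varphi(W)/C_d$ is therefore at least $d\Lambda\tau/(2C_d)$, and $\Lambda$ is arbitrary.\medskip

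(c) The upper estimate is Proposition 2 in continuous time. For the lower one take $A=T$, $\delta=1$ and a tree of size $\beta$ with at least one edge. Instead of stopping the walk $\xi$, kill it at rate $1/16$ while it is at the root. Its Green function is then $\tilde g=16+g$. The time spent at the root is exponential with mean $16$ and independent of the Poisson processes of the edges. By Proposition 3 the total occupation times satisfy
\begin{equation}
E\max_yL^y\ge\frac5{6e}(1+\kappa\beta/2)^2. \label{kill}
\end{equation}

We now imitate this walk by $W$. Number the edges $i=1,2,\dots$, and let $\ell_i$ be the distance from the root to the nearer end of edge $i$. For a leaf $y$ and large $\Lambda$ define a point of the disc and a superharmonic function by
\[
z_y=\sum_i i\,e^{-\Lambda(16+\ell_i)},\qquad u_y(z)=\min\Bigl(\tilde g(y,y),\ \frac1\Lambda\ln\Bigl|\frac{1-z_yz}{z-z_y}\Bigr|\Bigr),
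\]
where the sum is over the edges leading from $o$ to $y$. Then $u_y$ is the potential of a continuous additive functional $A^y$ of $W$, carried by a circle $J_y$ around $z_y$ with radius of order $e^{-\Lambda\tilde g(y,y)}$.

For $y\ne y'$ we have $-\ln|z_y-z_{y'}|=\Lambda\tilde g(y,y')+O(1)$, and $-\ln|z_y|=16\Lambda+O(1)$. Hence, as $\Lambda\to\infty$,
\begin{equation}
u_y(0)\to\tilde g(o,y),\qquad u_y\to\tilde g(y',y)\ \mbox{ uniformly on }J_{y'}. \label{lim}
\end{equation}
The triangle inequality also gives $u_{y'}\ge\min(u_y,\tilde g(y,y'))-O(1/\Lambda)$ on the disc. So $u_y-u_{y'}\le g(y,y)-g(y,y')+O(1/\Lambda)$, and by (\ref{glip}) $|u_y-u_{y'}|\le\rho(y,y')$ for large $\Lambda$.

Put $U_y\psi(z)=E_z\int\psi(W)\,dA^y$. Kac's moment formula \cite{FP} states that
\[
E_0\prod_{i=1}^kA^{y_i}_\infty=\sum_\pi U_{y_{\pi(1)}}\cdots U_{y_{\pi(k)}}1(0),
\]
where the sum is over all permutations. The kernel $U_y(z,\cdot)$ is positive, is carried by $J_y$ and has mass $u_y(z)$. By (\ref{lim}) each term tends to
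\[
\tilde g(o,y_{\pi(1)})\,\tilde g(y_{\pi(1)},y_{\pi(2)})\cdots\tilde g(y_{\pi(k-1)},y_{\pi(k)}),
\]
which is the corresponding term of Kac's formula for the killed walk. The occupation times of that walk have exponential tails, so $(A^y_\infty)$ converges in law to $(L^y)$.

Finally put $v_y=1-u_y/17$ and extend this family to $T$ by the formula of Lemma 2, which preserves continuity and subharmonicity. The compensator of $v_y(W)$ is $A^y/17$. Fatou's lemma, (\ref{kill}) and Proposition 4 complete the proof.\medskip

{\bf 7. Solved and open problems.}\medskip

Theorem 1 settles when boundedness and uniform convergence of the Doob decomposition follow from a modulus of continuity in the parameter. For unbounded Lipschitz families with $\gamma<\infty$, Theorem 2 reduces Problem 3 of \cite{GS} to the growth of a single compensator. In particular, by (\ref{har}), $\sup_tY^t_n/\inf_tY^t_n\to1$ a.s. on the event that one compensator tends to infinity.

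We leave the following questions open.

{\bf Problem 1.} Find the order of $c_n(f)$, $f(x)=x$, for an arbitrary space $T$ and a finite horizon $n$.

{\bf Problem 2.} Find the exact asymptotics of $\sqrt{C(m)}-\sqrt m$ in terms of the geometry of $T$ when $\gamma^2$ is much larger than $D$.

{\bf Problem 3.} Replace (\ref{lip}) by the condition that the function $t\mapsto X^t_n$ stays in a given compact convex set of continuous functions.

{\bf Problem 4.} For martingales in the unit ball of ${\mathbb R}^d$, $d\ge2$, find the fastest possible growth in $n$ of $E\sup_\varphi Y^\varphi_n$, where $\varphi$ runs over convex $1$-Lipschitz functions.

\end{document}
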